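# A short proof of the subsolution bound for importance sampling

Claude

*Autonomous unpublished manuscript*

### Abstract

Dupuis and Wang proved that the second moment of an importance sampling estimator built from a subsolution $\bar W$ of an Isaacs equation decays at exponential rate at least $\bar W(0,0)$. Their theorem concerns sums modulated by a uniformly recurrent Markov chain, with each exponential moment of the summands bounded uniformly in the state. The subsolution/control has bounded Lipschitz data and satisfies a terminal inequality. We give a short proof of the whole theorem. The subsolution inequality says that the sampling density has a companion probability density, and that the product of the two dominates the one-step growth factor of a test function, up to a small error. One integration and an induction then give the bound $Ce^{-n\bar W(0,0)}$ for every $n$ and every initial state. No control representation or weak convergence is used, and the required facts about eigenfunctions are proved in full.

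# 1 Introduction

The design of importance sampling schemes for rare events was linked in [6, 7] to a differential game, and through it to an Isaacs equation. Dupuis and Wang [8] then showed that a subsolution of this equation is enough. Their main result, [8, Theorem 8.1], is that the estimator $Z^n$ associated with a generalized subsolution/control satisfies

$$\liminf_{n\to\infty}-\frac1n\log E\left[(Z^n)^2\right]\ge \bar W(0,0). \tag{1.1}$$

The proof in [8] represents a bound on the second moment as a stochastic control problem. It establishes tightness and uniform integrability for the controlled process and six families of random measures, identifies their limits, and ends with a verification argument. The weak convergence method is developed for related models in [3, Chapter 15].

The aim of this paper is to prove the same theorem by a calculation on a single time step. The assumptions are uniform recurrence and exponential moments (Condition 3.1), bounded Lipschitz data (Definition 5.1), and the terminal inequality (6.1). The conclusion is the bound $E[(Z^n)^2]\le Ce^{-n\bar W(0,0)}$, which implies (1.1). The two weak continuity assumptions of [8] are not needed.

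Arguments that work at fixed $n$ are well known in this subject. Dupuis, Sezer and Wang [5] verify subsolution schemes directly for queueing networks, whose jumps are bounded, and Sezer [10] treats a Markov modulated network. Blanchet, Glynn and Leder [2] relate subsolutions to Lyapunov inequalities, which give prelimit bounds on second moments. These are the closest works to ours. The outer form of our proof, a Lyapunov inequality for $e^{-n\bar W}$ corrected by eigenfunctions, belongs to this line. Bounding a mixture by a geometric mean is the first step of the proof in [8], and the evaluation of the Hamiltonian in (5.3) appears in [7, Section 4.1].

We know of no earlier argument of this kind for the full setting of [8], where Markov modulation, mixtures of state dependent tilts and unbounded summands occur together. Our contribution is to handle the first two by pairing the sampling mixture with a second mixture that integrates exactly to one. The unbounded summands then cost one use of the convexity of $e^x$.

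Section 2 shows the idea in the simplest case. Sections 3 to 5 describe the model, the eigenfunctions and the schemes, and Section 6 states the theorem. It is proved in Appendix A. The one lemma it uses is proved in Appendix B.

**Notation.** Functions and kernels are Borel measurable. For a measure $\theta$ and a kernel $q$ we write $(\theta\otimes q)(dy,dy')\doteq\theta(dy)q(y,dy')$. The marginals of a measure $\mu$ on $S\times S$ are $[\mu]_1$ and $[\mu]_2$. We write $\|f\|_\infty\doteq\sup|f|$ and $\operatorname{osc}f\doteq\sup f-\inf f$.

**Relative entropy.** For probability measures $\pi$ and $\pi_0$, let $R(\pi\|\pi_0)\doteq\int\log(d\pi/d\pi_0)\,d\pi$ if $\pi\ll\pi_0$, and $\infty$ otherwise. If $\int e^f d\pi_0=1$ and $f\in L^1(\pi)$, then

$$R(\pi\|\pi_0)\ge\int f\,d\pi,\qquad\text{with equality when }\pi=e^f\pi_0, \tag{1.2}$$

because the difference of the two sides is $R(\pi\|e^f\pi_0)$. Relative entropy enters only because it is used to define the Hamiltonian.

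# 2 An introduction to the method

Let $b_1,b_2,\dots$ be iid with finite log-moment generating function $H$, and let $X_n\doteq(b_1+\dots+b_n)/n$. The exponential tilt with parameter $\alpha$ has density $\ell_\alpha(z)\doteq e^{\langle\alpha,z\rangle-H(\alpha)}$. Suppose that $Ee^{-nF(X_n)}$ is estimated with one fixed tilt $\bar\alpha$. Take an affine function $\bar W(x,t)=\bar W(0,0)+\langle s,x\rangle+rt$ with $\bar W(\cdot,1)\le2F$.

With $\hat\alpha\doteq-s-\bar\alpha$, the subsolution inequality is $r\ge H(\bar\alpha)+H(\hat\alpha)$. Equivalently,

$$e^{-\langle s,z\rangle-r}\le\ell_{\bar\alpha}(z)\,\ell_{\hat\alpha}(z)\quad\text{for all }z.$$

Multiplying over the $n$ steps bounds the second moment:

$$E\left[e^{-2nF(X_n)}\prod_{j=1}^n\frac1{\ell_{\bar\alpha}(b_j)}\right]\le e^{-n\bar W(0,0)}\,E\prod_{j=1}^n\ell_{\hat\alpha}(b_j)=e^{-n\bar W(0,0)}.$$

The general proof is this calculation with mixtures in place of single tilts, and with an extra factor $1+O(1/n)$ at each step.

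# 3 The general setup

Let $S$ be a Polish space, $p(y,dy')$ a transition kernel on $S$, and $m(dz|y)$ a stochastic kernel on $\mathbb R^d$ given $S$. The process starts at a point $Y_0\in S$. Given the past up to time $j$, the pair $(Y_{j+1},b_{j+1})$ has distribution $P(Y_j,\cdot)$, where

$$P(y,dy',dz)\doteq p(y,dy')\,m(dz|y').$$

For fixed $n$ and $0\le j\le n$, let $X_j\doteq\frac1n\sum_{i=1}^jb_i$. This is the model of [8, Section 4], where $b_i$ is written $b_i(Y_i)$.

**Condition 3.1**

1. *For some probability measure $\lambda$ on $S$, integer $m_0\ge1$ and $\delta\in(0,1)$, the $m_0$-step kernel satisfies $\delta\lambda\le p^{(m_0)}(y,\cdot)\le\lambda/\delta$ for all $y\in S$.*
2. *For every $\alpha\in\mathbb R^d$, $\ \sup_y\int e^{\langle\alpha,z\rangle}m(dz|y)<\infty$.*

These are parts 1 and 4 of [8, Condition 4.1]. Since $e^{a\|z\|}\le\sum_{i=1}^d(e^{a\sqrt d\,z_i}+e^{-a\sqrt d\,z_i})$, part 2 gives

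$$B(a)\doteq\sup_y\int e^{a\|z\|}m(dz|y)<\infty\quad\text{for all }a\ge0. \tag{3.1}$$

The rate function and its Legendre transform are

$$L(\beta)\doteq\inf\big\{R(\mu\|\theta\otimes p)+R(\theta\otimes\nu\|\theta\otimes m)\big\},\qquad H(\alpha)\doteq\sup_\beta\,[\langle\alpha,\beta\rangle-L(\beta)]. \tag{3.2}$$

The infimum is over probability measures $\mu$ on $S\times S$ with $[\mu]_1=[\mu]_2=\theta$, and stochastic kernels $\nu(dz|y)$ such that $z$ is integrable under $\theta\otimes\nu$ with mean $\beta$.

# 4 The eigenfunctions

The changes of measure are defined through the eigenvalue problem

$$\int e^{\langle\alpha,z\rangle}\varphi(y')\,P(y,dy',dz)=e^{G}\varphi(y),\qquad y\in S, \tag{4.1}$$

where $G\in\mathbb R$ and $\varphi:S\to[0,\infty)$ is not identically zero. The facts we need are of Perron–Frobenius type, and [8] takes them from [9]. We prove them in Appendix B.

**Lemma 4.1** *Under Condition 3.1 there are functions $u_\alpha:S\to\mathbb R$, $\alpha\in\mathbb R^d$, with the following properties.*

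1. *The solutions of (4.1) are exactly $G=H(\alpha)$ with $\varphi$ a positive multiple of $e^{u_\alpha}$. In particular, $H$ is finite.*
2. *On every ball in $\mathbb R^d$, the map $\alpha\mapsto u_\alpha(y)$ is bounded and Lipschitz, uniformly in $y$.*

Being finite and convex, $H$ is bounded on balls. By part 1,

$$\ell_\alpha(y,y',z)\doteq\exp\{\langle\alpha,z\rangle-H(\alpha)+u_\alpha(y')-u_\alpha(y)\} \tag{4.2}$$

is a probability density with respect to $P(y,\cdot)$. It does not depend on how the eigenfunction is normalized.

# 5 Subsolutions and the associated schemes

The Isaacs equation is $W_t+\sup_\alpha\inf_\beta\mathbb H(DW;\alpha,\beta)=0$, where

$$\mathbb H(s;\alpha,\beta)\doteq\langle s,\beta\rangle+L(\beta)+\langle\alpha,\beta\rangle-H(\alpha).$$

We write $w=(x,t)$ for a point of $\mathbb R^d\times[0,1]$, and $\nabla\bar W\doteq(D\bar W,\bar W_t)$. The next definition is that of [8, Definition 6.1].

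**Definition 5.1** *A* generalized subsolution/control *consists of a function $\bar W$ and bounded Lipschitz functions $\rho_k,r_k$ (real valued) and $s_k,\bar\alpha_k$ ($\mathbb R^d$-valued), $1\le k\le K$, all defined on $\mathbb R^d\times[0,1]$, such that*

$$\rho_k\ge0,\qquad\sum_k\rho_k=1,\qquad\nabla\bar W=\sum_k\rho_k\,(s_k,r_k), \tag{5.1}$$

*and*

$$r_k+\inf_\beta\mathbb H(s_k;\bar\alpha_k,\beta)\ge0,\qquad1\le k\le K. \tag{5.2}$$

Set $\hat\alpha_k\doteq-s_k-\bar\alpha_k$, which is also bounded and Lipschitz. By the definition of $H$, the infimum in (5.2) equals $-H(\hat\alpha_k)-H(\bar\alpha_k)$. Thus (5.2) states that

$$r_k\ge H(\bar\alpha_k)+H(\hat\alpha_k). \tag{5.3}$$

The scheme samples from the mixture density

$$\bar\ell(w;y,y',z)\doteq\sum_k\rho_k(w)\,\ell_{\bar\alpha_k(w)}(y,y',z).$$

Start from $\bar X_0=0$ and $\bar Y_0=Y_0$. At step $j$, draw $(\bar Y_{j+1},\bar b_{j+1})$ from the density $\bar\ell((\bar X_j,j/n);\bar Y_j,\cdot,\cdot)$ with respect to $P(\bar Y_j,\cdot)$, and set $\bar X_{j+1}\doteq\bar X_j+\bar b_{j+1}/n$. For $F:\mathbb R^d\to\mathbb R\cup\{\infty\}$, the estimator of $Ee^{-nF(X_n)}$ is

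$$Z^n\doteq e^{-nF(\bar X_n)}\prod_{j=0}^{n-1}\bar\ell\big((\bar X_j,j/n);\bar Y_j,\bar Y_{j+1},\bar b_{j+1}\big)^{-1}.$$

This is the estimator (7.2) of [8]. Changing measure back to the original process gives

$$E\left[(Z^n)^2\right]=E\left[e^{-2nF(X_n)}\prod_{j=0}^{n-1}\bar\ell_j^{\,-1}\right],\qquad\bar\ell_j\doteq\bar\ell\big((X_j,j/n);Y_j,Y_{j+1},b_{j+1}\big). \tag{5.4}$$

# 6 Statement of the main result

**Theorem 6.1** *Assume Condition 3.1. Let $Z^n$ be the estimator associated with a generalized subsolution/control that satisfies*

$$\bar W(x,1)\le2F(x)\quad\text{for all }x\in\mathbb R^d. \tag{6.1}$$

*Then there is $C<\infty$, depending only on $p$, $m$ and the subsolution/control, such that*

$$E\left[(Z^n)^2\right]\le Ce^{-n\bar W(0,0)}$$

*for all $n\ge1$ and all initial states $Y_0$. In particular, (1.1) holds.*

The proof is given in Appendix A.

**Remark 6.1** The companion density used in the proof is the mixture of the tilts $\hat\alpha_k$, and it is never simulated. For the usual choice $\bar\alpha_k=-s_k/2$ it coincides with the sampling density.

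# 7 Summary

The inequality (5.3) is symmetric in the control $\bar\alpha_k$ and its companion $\hat\alpha_k$. Treating both as changes of measure turns the subsolution property into a pointwise inequality between densities. This replaces the representation, tightness, identification of limits and limiting cost analysis of [8], and gives a bound at each fixed $n$.

# A Appendix. Proof of Theorem 6.1

The proof has three parts: a pointwise inequality for two densities, an estimate for one time step, and an induction.

## A.1 The companion density

Define

$$\hat\ell(w;y,y',z)\doteq\sum_k\rho_k(w)\,\ell_{\hat\alpha_k(w)}(y,y',z),\qquad g(w,y)\doteq\sum_k\rho_k(w)\left[u_{\bar\alpha_k(w)}(y)+u_{\hat\alpha_k(w)}(y)\right].$$

Like $\bar\ell$, the function $\hat\ell$ is a probability density with respect to $P(y,\cdot)$. Let $v\doteq(z,1)\in\mathbb R^{d+1}$. Apply the concavity of the logarithm to both mixtures, and then use (4.2), (5.3) and (5.1):

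$$\begin{aligned}
\log(\bar\ell\,\hat\ell)&\ge\sum_k\rho_k\left[\langle\bar\alpha_k+\hat\alpha_k,z\rangle-H(\bar\alpha_k)-H(\hat\alpha_k)\right]+g(w,y')-g(w,y)\\
&\ge-\langle\nabla\bar W(w),v\rangle+g(w,y')-g(w,y).
\end{aligned}\tag{A.1}$$

## A.2 One time step

Let $U(w,y)\doteq\exp\{g(w,y)-n\bar W(w)\}$. For $w=(x,t)$ with $t\le1-1/n$, put $w'\doteq w+v/n$. By (A.1),

$$\frac{U(w',y')}{\bar\ell}\le U(w,y)\,\hat\ell\,e^{\Delta}, \tag{A.2}$$

where

$$\Delta\doteq\langle\nabla\bar W(w),v\rangle-n\left[\bar W(w')-\bar W(w)\right]+g(w',y')-g(w,y').$$

By Definition 5.1 and Lemma 4.1, the functions $\nabla\bar W$ and $g(\cdot,y)$ are bounded and Lipschitz, uniformly in $y$. So there is a constant $C_0$ such that each of them changes by at most $C_0\min\{1,\|w_1-w_2\|\}$ between any two points $w_1,w_2$. Put $\xi\doteq\|v\|\ge1$ and $\varepsilon\doteq\min\{1,\xi/n\}$. The mean value theorem gives

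$$\Delta\le C_0\varepsilon\xi+C_0\varepsilon\le2C_0\varepsilon\xi .$$

Since $0\le\varepsilon\le1$, convexity of the exponential gives

$$e^\Delta\le1-\varepsilon+\varepsilon e^{2C_0\xi}\le1+\frac1n\,\xi e^{2C_0\xi}. \tag{A.3}$$

The $\hat\alpha_k$ take values in a ball, on which $H$ and $u_\alpha$ are bounded. Hence $\hat\ell\le C_1e^{C_1\|z\|}$ for some constant $C_1$, and (3.1) shows that

$$M\doteq\sup_{w,y}\int\xi e^{2C_0\xi}\,\hat\ell\;P(y,dy',dz)<\infty.$$

This constant does not depend on $n$. Now insert (A.3) in (A.2) and integrate. Since $\hat\ell$ integrates to one,

$$\int\frac{U(w',y')}{\bar\ell}\,P(y,dy',dz)\le\left(1+\frac Mn\right)U(w,y). \tag{A.4}$$

## A.3 Induction

Let $N_j\doteq U((X_j,j/n),Y_j)\prod_{i<j}\bar\ell_i^{\,-1}$. Conditioning on the past up to time $j$ and using (A.4) gives $EN_{j+1}\le(1+M/n)EN_j$. Therefore

$$EN_n\le e^MN_0\le e^{M+\|g\|_\infty}e^{-n\bar W(0,0)}.$$

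By (6.1), $e^{-2nF(X_n)}\le e^{\|g\|_\infty}U((X_n,1),Y_n)$. Hence (5.4) is at most $e^{\|g\|_\infty}EN_n$, and the theorem holds with $C=e^{M+2\|g\|_\infty}$. ■

# B Appendix. Proof of Lemma 4.1

Both arguments below are classical. The first is Birkhoff's contraction argument for positive kernels [1], in a form that needs only Doeblin's minorization. The second is the variational characterization of the principal eigenvalue, in the manner of Donsker and Varadhan [4].

## B.1 Existence, regularity and uniqueness

Fix $a>0$ and consider $\|\alpha\|\le a$. Let $h_\alpha(y)\doteq\log\int e^{\langle\alpha,z\rangle}m(dz|y)$. By (3.1) and Jensen's inequality,

$$|h_\alpha|\le\log B(a),\qquad\|\nabla_\alpha h_\alpha\|\le B(a)B(a+1).$$

Define the kernels $T_\alpha(y,dy')\doteq e^{h_\alpha(y')}p(y,dy')$ and $A_\alpha\doteq T_\alpha^{m_0}$. Then (4.1) reads $T_\alpha\varphi=e^G\varphi$. With $c\doteq\delta B(a)^{-m_0}$, Condition 3.1 gives

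$$c\lambda\le A_\alpha(y,\cdot)\le\lambda/c. \tag{B.1}$$

The map $\Phi_\alpha f\doteq\log T_\alpha e^f$ commutes with the addition of constants. It therefore acts on the bounded functions modulo constants, which form a Banach space under the norm $\operatorname{osc}$. Its $m_0$-th iterate is $\Psi_\alpha f\doteq\log A_\alpha e^f$. For bounded $f$, (B.1) shows that the stochastic kernel

$$Q_f(y,dy')\doteq\frac{e^{f(y')}A_\alpha(y,dy')}{A_\alpha e^f(y)}\quad\text{satisfies}\quad Q_f(y,dy')\ge c^2\,\frac{e^{f(y')}\lambda(dy')}{\int e^f\,d\lambda}. \tag{B.2}$$

The lower bound has mass $c^2$ and does not depend on $y$. Hence $\operatorname{osc}(Q_f\psi)\le(1-c^2)\operatorname{osc}\psi$ for bounded $\psi$. Since

$$\Psi_\alpha(f+\psi)-\Psi_\alpha f=\int_0^1Q_{f+\tau\psi}\,\psi\,d\tau,$$

the map $\Psi_\alpha$ is a contraction with constant $1-c^2$.

Let $u_\alpha$ be its unique fixed point, normalized to vanish at a chosen point $y_*\in S$. As $\Phi_\alpha$ commutes with $\Psi_\alpha$, the function $\Phi_\alpha u_\alpha$ is also a fixed point. So $\Phi_\alpha u_\alpha=u_\alpha+G(\alpha)$ for some constant $G(\alpha)$, and $(G(\alpha),e^{u_\alpha})$ solves (4.1).

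For $\alpha,\alpha'$ in the ball and bounded $f$, we have $\|\Psi_\alpha f-\Psi_{\alpha'}f\|_\infty\le m_0\|h_\alpha-h_{\alpha'}\|_\infty$. Thus

$$\operatorname{osc}(u_\alpha-u_{\alpha'})\le(1-c^2)\operatorname{osc}(u_\alpha-u_{\alpha'})+2m_0B(a)B(a+1)\|\alpha-\alpha'\|.$$

Because $u_\alpha-u_{\alpha'}$ vanishes at $y_*$, its supremum norm is at most its oscillation. This gives the Lipschitz bound in part 2. Boundedness follows since $u_0=0$.

If $(G,\varphi)$ is any solution of (4.1), then (B.1) gives $c\int\varphi\,d\lambda\le e^{m_0G}\varphi\le c^{-1}\int\varphi\,d\lambda$. As $\varphi$ is finite and not identically zero, $\log\varphi$ is bounded. It is a fixed point of $\Psi_\alpha$ modulo constants, so $\varphi$ is a positive multiple of $e^{u_\alpha}$ and $G=G(\alpha)$.

## B.2 Identification of the eigenvalue

It remains to show that $G(\alpha)=H(\alpha)$. Let

$$f_1(y,y')\doteq h_\alpha(y')+u_\alpha(y')-u_\alpha(y)-G(\alpha),\qquad f_2(y,z)\doteq\langle\alpha,z\rangle-h_\alpha(y).$$

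Both $q\doteq e^{f_1}p$ and $\nu_\alpha\doteq e^{f_2}m$ are stochastic kernels. Let $(\mu,\nu)$ be admissible for $L(\beta)$ in (3.2), and apply (1.2) to each relative entropy. The two marginals of $\mu$ equal $\theta$, so the terms in $u_\alpha$ and $h_\alpha$ cancel:

$$R(\mu\|\theta\otimes p)+R(\theta\otimes\nu\|\theta\otimes m)\ge\int f_1\,d\mu+\int f_2\,d(\theta\otimes\nu)=\langle\alpha,\beta\rangle-G(\alpha). \tag{B.3}$$

This proves $H(\alpha)\le G(\alpha)$.

For the reverse inequality, note that $q^{(m_0)}=Q_{u_\alpha}$. By (B.2), this kernel acts on probability measures as a strict contraction in total variation. Its unique fixed point $\theta$ is invariant for $q$, since $\theta q$ is also a fixed point. Take $\mu=\theta\otimes q$ and $\nu=\nu_\alpha$. By (3.1), $z$ is integrable under $\theta\otimes\nu_\alpha$, with mean $\beta$ say. This pair is admissible for $L(\beta)$, and by (1.2) it gives equality in (B.3). Hence $L(\beta)\le\langle\alpha,\beta\rangle-G(\alpha)$, so that $H(\alpha)\ge G(\alpha)$. ■
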